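\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Edge fluctuations of split Fermi seas:\\ a short proof in momentum space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rightmost particle of free lattice fermions in a linear potential with real finite-range hopping, or equivalently the first part of a partition under a Hermitian Schur measure. When the Fermi sea at the edge consists of two arcs exchanged by reflection, Walsh found that the correlation kernel oscillates, and obtained the square of a Tracy--Widom distribution, possibly of higher order, by an informal averaging. We give a short and complete proof. In momentum space the relevant operator converges, by dominated convergence, to a direct sum with one block for each arc, so that no averaging is needed. For $n$ arcs which close with the same exponent and coefficient, the argument gives the $n$th power of the distribution and a limiting process made of $n$ independent Airy processes of that order. Without this hypothesis, we show that the power is replaced by a product of differently scaled distributions.
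\end{abstract}

\section{Introduction}

\subsection{Context}

The last particle of a large one-dimensional free fermion system usually fluctuates in the same way as the top eigenvalue of a Gaussian Hermitian matrix. Its limiting law is then the Tracy--Widom distribution~\cite{TW94}, which also governs the longest increasing subsequence of a random permutation~\cite{BDJ99}. This is the case $m=1$ of a family of laws introduced by Le Doussal, Majumdar and Schehr~\cite{LDMS18} for edges where the particle density vanishes with exponent $\frac{1}{2m}$. They are
\begin{equation}\label{eq:F}
F_{2m+1}(s):=\det(1-\A_{2m+1})_{L^2([s,\infty))},\qquad
\A_{2m+1}(x,y):=\int_0^\infty \Ai_{2m+1}(x+t)\Ai_{2m+1}(y+t)\,\dd t,
\end{equation}
where, in the conventions of~\cite{BBW23}, the order-$m$ Airy function is the real function
\begin{equation}\label{eq:Ai}
\Ai_{2m+1}(x):=\frac{1}{2\pi i}\int_{1+i\R}\exp\bigg[(-1)^{m-1}\frac{\zeta^{2m+1}}{2m+1}-x\zeta\bigg]\dd\zeta .
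\end{equation}

Betea, Bouttier and Walsh~\cite{BBW23} proved that these laws appear in lattice fermion models whose Fermi sea is a single arc; see also the independent work of Kimura and Zahabi~\cite{KZ21}. Walsh~\cite{Wal23} then considered a Fermi sea with two arcs at the edge. By saddle point analysis of a double contour integral, she showed that the correlation kernel behaves as $\A_{2m+1}$ times a rapidly oscillating cosine. She arrived at the limiting law $F_{2m+1}^2$ by expanding the logarithm of a Fredholm determinant and replacing the product of cosines in each term by its mean. This last step is presented in~\cite{Wal23} as informal, and we know of no rigorous treatment in the literature. To complete it along the same lines, one would need to bound the kernel at infinity, justify the averaging at every order, and control the sum of a series.

Here we avoid all three tasks. We write the distribution as a determinant on a contour in momentum space, where the different arcs of the Fermi sea sit at different places. A single application of dominated convergence then shows that the operator becomes block diagonal. The only estimate on the integrand comes from the mean value theorem. It holds along the whole contour, so there is also no need to separate a shrinking central region from its complement.

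The tools we combine are known. Our contour, at a small distance from the unit circle, is that of~\cite{BBW23,Wal23}. The factorisation of the kernel into Hankel operators appears in~\cite{BO00,BW00}, and a form of the lattice determinant on a circle appears in~\cite{BDR01}. Contour forms of $F_{2m+1}$, of which~\eqref{eq:airydet} below is a variant, are due to Bertola and Cafasso~\cite[Theorem~3.1]{BC12} for $m=1$ and to Cafasso, Claeys and Girotti~\cite[Proposition~2.1]{CCG19} in general. The former paper also proves, by Riemann--Hilbert methods, that a Pearcey gap probability factorises asymptotically into two Airy ones. Tracy and Widom~\cite{TW09} used Hilbert--Schmidt convergence of operators on contours to obtain their distribution in the exclusion process. Our contribution is the observation that this viewpoint removes the oscillations caused by a split Fermi sea.

\subsection{Main model and related models}\label{sec:model}

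Throughout, $\gamma=(\gamma_1,\gamma_2,\ldots)$ is a fixed non-zero real sequence with finite support, and $\theta>0$ tends to infinity. The model consists of free fermions on $\Z+\frac12$ in a linear potential, which hop a distance $r$ with amplitude $\theta r\gamma_r$. In its ground state, the set of occupied sites is distributed as $S=\{\lambda_i-i+\frac12: i\geq1\}$, where the partition $\lambda$ follows the Hermitian Schur measure
\begin{equation}
\P_{\theta\gamma}(\lambda)=e^{-\theta^2\sum_r r\gamma_r^2}\,s_\lambda[\theta\gamma]^2
\end{equation}
with Miwa times $\theta\gamma_1,\theta\gamma_2,\ldots$ (see~\cite[Section~2.1]{BBW23}). We take this as the definition, and write $k_{\max}=\max S=\lambda_1-\frac12$.

\paragraph*{(i) Determinantal structure:} Our only input about the model is Okounkov's theorem~\cite{Oko01}. It states that $\P_{\theta\gamma}(X\subset S)=\det_{k,k'\in X}K_{\theta\gamma}(k,k')$ for each finite set $X$ of sites, where
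\begin{equation}\label{eq:K}
K_{\theta\gamma}(k,k')=\sum_{t\in\{\frac12,\frac32,\ldots\}}J_{k+t}J_{k'+t},\qquad
\sum_{N\in\Z}J_Nz^N=e^{\theta\sum_r\gamma_r(z^r-z^{-r})}.
\end{equation}
The $J_N$ are real. As for any determinantal process, if $h$ is bounded and supported on a half-line where the kernel is trace class, then
\begin{equation}\label{eq:genfun}
\E\prod_{k\in S}\big(1-h(k)\big)=\det(1-hK_{\theta\gamma}).
\end{equation}
The choice $h=\ind_{(\ell,\infty)}$, with $\ell\in\Z$, gives $\P_{\theta\gamma}(k_{\max}<\ell)$.

\paragraph*{(ii) Unitary matrix integrals:} For a positive integer $\ell$, the quantity $e^{\theta^2\sum_r r\gamma_r^2}\P_{\theta\gamma}(k_{\max}<\ell)$ is the Haar average of $\exp[\theta\tr\sum_r(-1)^{r-1}\gamma_r(U^r+U^{-r})]$ over $\ell\times\ell$ unitary matrices (see~\cite[Theorem~8]{BBW23}). Our results on $k_{\max}$ are therefore also double scaling limits for these integrals. We do not use this correspondence in the proofs.

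\subsection{Main results}

\paragraph*{The Fermi sea at the edge} Let
\begin{equation}
D(\phi):=\sum_{r\geq1}2r\gamma_r\cos r\phi,\qquad b:=\max D.
\end{equation}
Being a non-constant trigonometric polynomial, $D$ has finitely many maximisers $\chi_1<\cdots<\chi_n$ in $(-\pi,\pi]$. Each of them determines an integer $m_j\geq1$, a coefficient $d_j>0$ and a length scale $L_j$ through
\begin{equation}\label{eq:local}
D(\phi)=b-d_j(\phi-\chi_j)^{2m_j}+O\big(|\phi-\chi_j|^{2m_j+1}\big),\qquad L_j:=(d_j\theta)^{\frac{1}{2m_j+1}}.
\end{equation}
For $x$ slightly below $b$, the Fermi sea $\{e^{i\phi}:D(\phi)\geq x\}$ has one arc around each $e^{i\chi_j}$, so it has $n$ cuts. We call the edge \emph{balanced} if all the pairs $(m_j,d_j)$ equal one pair $(m,d)$, and we then write $L=(d\theta)^{\frac1{2m+1}}$.

The two-cut case of~\cite{Wal23} is the one where the maximisers are $\pm\chi_b$ with $0<\chi_b<\pi$. Such an edge is always balanced because $D$ is even, and our constants $b,m,d$ are those of that paper.

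\paragraph*{Kernel and fluctuations at a balanced edge} Our main result is the following.

{\itshape Suppose that the edge is balanced, with $n$ cuts. If the sites $k,k'$ satisfy $(k-b\theta)/L\to x\in\R$ and $(k'-b\theta)/L\to y\in\R$ as $\theta\to\infty$, then
\begin{equation}\label{eq:mainkernel}
L\,K_{\theta\gamma}(k,k')=\A_{2m+1}(x,y)\sum_{j=1}^ne^{-i\chi_j(k-k')}+o(1).
\end{equation}
Moreover, for every $s\in\R$,
\begin{equation}\label{eq:main}
\lim_{\theta\to\infty}\P_{\theta\gamma}\bigg(\frac{k_{\max}-b\theta}{(d\theta)^{\frac1{2m+1}}}<s\bigg)=F_{2m+1}(s)^n.
\end{equation}}

In the two-cut case, the sum in~\eqref{eq:mainkernel} is $2\cos\chi_b(k-k')$ and the limit in~\eqref{eq:main} is $F_{2m+1}^2$. This is the main result of~\cite{Wal23}, for every $m$. The case $n=1$ contains~\cite[Theorem~1]{BBW23}, which we do not assume.

\paragraph*{The limiting process at a balanced edge} Let $N_\theta(s)$ be the number of occupied sites $k\geq b\theta+sL$. By the order-$m$ Airy process we mean the determinantal point process with kernel $\A_{2m+1}$.

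{\itshape Suppose that the edge is balanced, with $n$ cuts, and let $N(s)$ count the points in $[s,\infty)$ of the union of $n$ independent order-$m$ Airy processes. For all real $\sigma_1<\cdots<\sigma_R$, as $\theta\to\infty$,
\begin{equation}\label{eq:process}
\big(N_\theta(\sigma_1),\ldots,N_\theta(\sigma_R)\big)\longrightarrow\big(N(\sigma_1),\ldots,N(\sigma_R)\big)\quad\text{in distribution}.
\end{equation}}

This union has generating functional $\det(1-h\A_{2m+1})^n$, so it is the $\alpha$-determinantal process with $\alpha=-\frac1n$ and kernel $n\A_{2m+1}$~\cite{ST03}. Such a limit was conjectured in~\cite{Wal23}, by analogy with the bulk limits that Cunden, Majumdar and O'Connell~\cite{CMO19} obtained from oscillating kernels.

\paragraph*{Fluctuations at an arbitrary edge} In general, each cut keeps its own scale.

{\itshape For every non-zero real $\gamma$ with finite support,
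\begin{equation}\label{eq:general}
\lim_{\theta\to\infty}\ \sup_{\ell\in\Z}\ \bigg|\P_{\theta\gamma}(k_{\max}<\ell)-\prod_{j=1}^nF_{2m_j+1}\bigg(\frac{\ell-b\theta}{L_j}\bigg)\bigg|=0.
\end{equation}}

The limit $F_{2m+1}^n$ was conjectured in~\cite{Wal23} for edges with $n$ cuts. By~\eqref{eq:main} it is correct for balanced edges. An example in Section~\ref{sec:uniform} shows that it can fail for unbalanced ones.

\subsection{Outline}
Section~\ref{sec:momentum} moves the lattice and Airy determinants to momentum space. Section~\ref{sec:edge} takes the limit, and the proof of the main result is complete at the end of Section~\ref{sec:distribution}. The extensions~\eqref{eq:process} and~\eqref{eq:general} are proved in Sections~\ref{sec:process} and~\ref{sec:general}. For these two extensions only, we use that the order-$m$ Airy process exists and that $F_{2m+1}$ is the distribution function of its largest point~\cite[Appendix~A]{CCG19}.

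\section{Edge distributions in momentum space}\label{sec:momentum}

We use the following standard facts on Fredholm determinants~\cite[Chapters~2 and~3]{Sim05}. If $X,Y$ are Hilbert--Schmidt operators, then $XY$ is trace class with $\|XY\|_1\leq\|X\|_2\|Y\|_2$, and $\det(1-XY)=\det(1-YX)$. The map $Z\mapsto\det(1-Z)$ is multiplicative over direct sums, and it is uniformly continuous on bounded sets for the trace norm. We write $\overline X$ and $X^t$ for the operators whose kernels are the complex conjugate and the transpose of the kernel of $X$.

\subsection{A determinant identity}\label{sec:identity}

Let $\nu$ be either the counting measure on $\{\frac12,\frac32,\ldots\}$ or the Lebesgue measure on $(0,\infty)$. For $\Re w>0$, its Laplace transform $\hat\nu(w)=\int e^{-xw}\dd\nu(x)$ is respectively
\begin{equation}\label{eq:nuhat}
\frac{1}{2\sinh(w/2)}\quad\text{or}\quad\frac1w,\qquad\text{and in both cases}\quad|\hat\nu(w)|\leq\hat\nu(\Re w)\leq\frac1{\Re w}.
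\end{equation}
Let $\Gamma$ be a finite union of vertical segments or lines in the half-plane $\Re u>0$. We orient them upwards, so that $\dd\mu(u):=\dd u/2\pi i$ is a positive measure, and $L^2(\Gamma)$ refers to this measure. Given a weight $g\in L^2(\Gamma)$, set
\begin{equation}\label{eq:defs}
\begin{gathered}
a(x):=\int_\Gamma g(u)^2e^{-xu}\dd\mu(u),\qquad
\K(x,y):=\int a(x+t)\overline{a(y+t)}\,\dd\nu(t),\\
B(u,v):=g(u)\overline{g(v)}\,\hat\nu(u+\bar v).
\end{gathered}
\end{equation}
We claim that $\K$ is trace class and that
\begin{equation}\label{eq:identity}
\det(1-\K)_{L^2(\nu)}=\det(1-B\overline B)_{L^2(\Gamma)}.
\end{equation}
To prove this, let $T:L^2(\nu)\to L^2(\Gamma)$ have kernel $T(u,x)=g(u)e^{-xu}$. It is Hilbert--Schmidt by~\eqref{eq:nuhat}. We have $TT^*=B$ and hence $\overline TT^t=\overline B$, while $H:=T^tT$ has kernel $a(x+y)$. Thus
\begin{equation}\label{eq:factor}
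\K=HH^*=T^t\,(TT^*)\,\overline T,
\end{equation}
and moving $T^t$ from the left to the right gives~\eqref{eq:identity}.

\subsection{The lattice and Airy determinants}

\paragraph*{The lattice determinant} Define the entire functions
\begin{equation}
G(u):=\sum_{r\geq1}2\gamma_r\sinh ru,\qquad g_\ell(u):=\exp\tfrac12\big[\theta G(u)-\ell u\big]\quad(\ell\in\R).
\end{equation}
Note that $G'(i\phi)=D(\phi)$, and that $|g_\ell(i\phi)|=1$ for real $\phi$. Cauchy's formula for the coefficients in~\eqref{eq:K}, in the variable $u=\log z$, reads
\begin{equation}\label{eq:cauchy}
J_{\ell+x}=\frac1{2\pi i}\int g_\ell(u)^2e^{-xu}\dd u\qquad\text{whenever }\ell+x\in\Z,
\end{equation}
along any path from a point $u_0$ to $u_0+2\pi i$. Take $\ell\in\Z$, the counting measure $\nu$, the weight $g=g_\ell$, and for $\Gamma$ a vertical segment of length $2\pi$. Then $\K(x,y)=K_{\theta\gamma}(\ell+x,\ell+y)$, so~\eqref{eq:genfun} and~\eqref{eq:identity} give
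\begin{equation}\label{eq:latticedet}
\P_{\theta\gamma}(k_{\max}<\ell)=\det(1-B_\ell\overline{B_\ell})_{L^2(\Gamma)},\qquad
B_\ell(u,v):=\frac{g_\ell(u)\overline{g_\ell(v)}}{2\sinh\frac12(u+\bar v)}.
\end{equation}

\paragraph*{The Airy determinant} Now take the Lebesgue measure $\nu$, the line $\Lambda:=1+i\R$, and the weight
\begin{equation}
q_{m,s}(\zeta):=\exp\frac12\bigg[(-1)^{m-1}\frac{\zeta^{2m+1}}{2m+1}-s\zeta\bigg].
\end{equation}
It lies in $L^2(\Lambda)$, since at $\zeta=1+i\eta$ the real part of the bracket is a polynomial in $\eta$ with leading term $-\eta^{2m}$. Here $a(x)=\Ai_{2m+1}(s+x)$ and $\K(x,y)=\A_{2m+1}(s+x,s+y)$, so
\begin{equation}\label{eq:airydet}
F_{2m+1}(s)=\det(1-Q_{m,s}\overline{Q_{m,s}})_{L^2(\Lambda)},\qquad
Q_{m,s}(\zeta,\omega):=\frac{q_{m,s}(\zeta)\overline{q_{m,s}(\omega)}}{\zeta+\bar\omega}.
\end{equation}
We extend this to $s=+\infty$ by setting $q_{m,\infty}=0$ and $F_{2m+1}(\infty)=1$.

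\section{Asymptotics at a balanced edge}\label{sec:edge}

\subsection{Rescaling around the maximisers}\label{sec:rescale}

We keep the scales $L_j$ distinct in the notation, so that the same estimates serve in Section~\ref{sec:general}. Choose angles $\beta_0<\chi_1<\beta_1<\cdots<\chi_n<\beta_n=\beta_0+2\pi$; in the two-cut case, $-\pi,0,\pi$ will do. From now on,
\begin{equation}\label{eq:contour}
\Gamma:=\Gamma_1\cup\cdots\cup\Gamma_n,\qquad\Gamma_j:=L_j^{-1}+i[\beta_{j-1},\beta_j].
\end{equation}
When the edge is balanced, $\Gamma$ is a single vertical segment of length $2\pi$, as~\eqref{eq:latticedet} requires. We parametrise $\Gamma_j$ by $u_j(\zeta):=i\chi_j+\zeta/L_j$ with $\zeta\in\Lambda$. In these coordinates the two ingredients of $B_\ell$ are
\begin{equation}
\kappa_{jj'}(\zeta,\omega):=\frac{(L_jL_{j'})^{-1/2}}{2\sinh\frac12\big(u_j(\zeta)+\overline{u_{j'}(\omega)}\big)},\qquad
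p_{j,\ell}(\zeta):=\frac{g_\ell(u_j(\zeta))}{g_\ell(i\chi_j)}\,\ind_{u_j(\zeta)\in\Gamma_j}.
\end{equation}
Below, $c$ and $C$ denote positive constants independent of $\theta$, whose values may change from line to line.

\paragraph*{The Cauchy factor} For all $\zeta,\omega\in\Lambda$ we have
\begin{equation}\label{eq:kappa}
|\kappa_{jj'}(\zeta,\omega)|\leq\frac12,\qquad\lim_{\theta\to\infty}\kappa_{jj'}(\zeta,\omega)=\frac{\delta_{jj'}}{\zeta+\bar\omega}.
\end{equation}
The bound follows from~\eqref{eq:nuhat} and $L_j^{-1}+L_{j'}^{-1}\geq2(L_jL_{j'})^{-1/2}$. For $j=j'$, the argument of the hyperbolic sine is $(\zeta+\bar\omega)/(2L_j)$, which gives the limit. For $j\neq j'$, the numerator tends to $0$ and the denominator tends to $2i\sin\frac12(\chi_j-\chi_{j'})\neq0$.

\paragraph*{The weight} Suppose that the real numbers $\ell=\ell(\theta)$ satisfy $(\ell-b\theta)/L_j\to s_j\in(-\infty,\infty]$. We claim that
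\begin{equation}\label{eq:weight}
\lim_{\theta\to\infty}p_{j,\ell}(\zeta)=q_{m_j,s_j}(\zeta),\qquad|p_{j,\ell}(\zeta)|\leq Ce^{-c\eta^2}
\end{equation}
for all $\zeta=1+i\eta\in\Lambda$, the bound being uniform in $\eta$ once $\theta$ is large.

We drop the index $j$ from $\chi,m,d,L$. By~\eqref{eq:local},
\begin{equation}\label{eq:taylor}
G'(i\chi+w)-b=D(\chi-iw)-b=(-1)^{m-1}d\,w^{2m}+O(|w|^{2m+1}).
\end{equation}
Fix $\zeta$. For large $\theta$ we have $u_j(\zeta)\in\Gamma_j$. Integrating~\eqref{eq:taylor} from $0$ to $\zeta/L$ and using $d\theta=L^{2m+1}$, we find
\[
p_{j,\ell}(\zeta)=\exp\frac12\bigg[(-1)^{m-1}\frac{\zeta^{2m+1}}{2m+1}-\frac{\ell-b\theta}{L}\,\zeta+O(L^{-1})\bigg],
\]
which proves the limit.

For the bound, recall that $\chi$ is the only maximiser of $D$ in $[\beta_{j-1},\beta_j]$. The ratio $(b-D(\phi))/(\phi-\chi)^{2m}$ therefore extends to a continuous positive function on this interval. Also, $G''(u)/(u-i\chi)^{2m-1}$ is entire by~\eqref{eq:taylor}. By compactness,
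\[
D(\phi)-b\leq-c(\phi-\chi)^{2m},\qquad|G''(t+i\phi)|\leq C|t+i(\phi-\chi)|^{2m-1}
\]
for $\phi\in[\beta_{j-1},\beta_j]$ and $t\in[0,1]$. Suppose that $L\geq1$ and that $\phi:=\chi+\eta/L$ lies in this interval, since $p_{j,\ell}(\zeta)=0$ otherwise. For $0\leq t\leq1/L$, the mean value theorem gives
\[
\Re G'(t+i\phi)-b\leq D(\phi)-b+\frac CL\bigg(\frac{|\zeta|}{L}\bigg)^{2m-1}\leq\frac{-c\eta^{2m}+C|\zeta|^{2m-1}}{L^{2m}}.
\]
As $|g_\ell|=1$ on the imaginary axis, it follows that
\[
\log|p_{j,\ell}(\zeta)|^2=\theta\int_0^{1/L}\big(\Re G'(t+i\phi)-b\big)\dd t-\frac{\ell-b\theta}{L}
\leq\frac{-c\eta^{2m}+C|\zeta|^{2m-1}}{d}-\frac{\ell-b\theta}L.
\]
Since $(\ell-b\theta)/L$ is bounded below and $|\zeta|\leq1+|\eta|$, the right hand side is at most $C-c\eta^2$. This proves~\eqref{eq:weight}.

\subsection{Oscillations of the kernel}

Let the edge be balanced. Inserting~\eqref{eq:cauchy} and its complex conjugate into~\eqref{eq:K}, and summing the geometric series, we obtain
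\begin{align*}
L\,K_{\theta\gamma}(k,k')&=L\iint_{\Gamma^2}\frac{g_k(u)^2\,\overline{g_{k'}(v)}^2}{2\sinh\frac12(u+\bar v)}\,\dd\mu(u)\dd\mu(v)\\
&=\sum_{j,j'=1}^ng_k(i\chi_j)^2\,\overline{g_{k'}(i\chi_{j'})}^2\iint_{\Lambda^2}p_{j,k}(\zeta)^2\,\overline{p_{j',k'}(\omega)}^2\,\kappa_{jj'}(\zeta,\omega)\,\dd\mu(\zeta)\dd\mu(\omega).
\end{align*}
By~\eqref{eq:kappa}, \eqref{eq:weight} and dominated convergence, the last integral tends to
\[
\delta_{jj'}\iint_{\Lambda^2}\frac{q_{m,x}(\zeta)^2\,\overline{q_{m,y}(\omega)}^2}{\zeta+\bar\omega}\,\dd\mu(\zeta)\dd\mu(\omega)=\delta_{jj'}\,\A_{2m+1}(x,y),
\]
where we used $(\zeta+\bar\omega)^{-1}=\int_0^\infty e^{-t(\zeta+\bar\omega)}\dd t$. The prefactors have modulus one, and they equal $e^{-i\chi_j(k-k')}$ when $j=j'$. This proves~\eqref{eq:mainkernel}, which is not needed for what follows.

\subsection{The limiting distribution}\label{sec:distribution}

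Suppose that the integers $\ell=\ell(\theta)$ satisfy
\begin{equation}\label{eq:regime}
(\ell-b\theta)/L_j\to s_j\in(-\infty,\infty]\qquad\text{for each }j.
\end{equation}
The map $f\mapsto(L_j^{-1/2}f|_{\Gamma_j}\circ u_j)_{1\leq j\leq n}$, with each component extended by zero, is an isometry from $L^2(\Gamma)$ into $L^2(\Lambda)^{\oplus n}$ which commutes with complex conjugation. Hence $\det(1-B_\ell\overline{B_\ell})$ is unchanged if we regard $B_\ell$ as an $n\times n$ matrix of operators on $L^2(\Lambda)$, whose $(j,j')$ block has kernel
\begin{equation}\label{eq:blocks}
g_\ell(i\chi_j)\overline{g_\ell(i\chi_{j'})}\cdot p_{j,\ell}(\zeta)\,\overline{p_{j',\ell}(\omega)}\,\kappa_{jj'}(\zeta,\omega).
\end{equation}
The prefactor has modulus one, and it equals $1$ when $j=j'$. By~\eqref{eq:kappa} and~\eqref{eq:weight}, the kernel~\eqref{eq:blocks} therefore tends pointwise to $\delta_{jj'}Q_{m_j,s_j}(\zeta,\omega)$, and it is bounded by a fixed Gaussian function on $\Lambda^2$. Dominated convergence gives
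\begin{equation}\label{eq:HS}
B_\ell\longrightarrow Q_{m_1,s_1}\oplus\cdots\oplus Q_{m_n,s_n}\qquad\text{in Hilbert--Schmidt norm}.
\end{equation}
So $B_\ell\overline{B_\ell}$ converges in trace norm, and by~\eqref{eq:airydet},
\begin{equation}\label{eq:product}
\det(1-B_\ell\overline{B_\ell})_{L^2(\Gamma)}\longrightarrow\prod_{j=1}^nF_{2m_j+1}(s_j).
\end{equation}

Now let the edge be balanced and fix $s\in\R$. As $k_{\max}$ is a half-integer, the event $k_{\max}<b\theta+sL$ is the event $k_{\max}<\ell$ for the integer $\ell=\lceil b\theta+sL-\frac12\rceil$. This choice satisfies~\eqref{eq:regime} with every $s_j=s$. Combining~\eqref{eq:latticedet} and~\eqref{eq:product} proves~\eqref{eq:main}.\hfill$\square$

\subsection{The limiting point process}\label{sec:process}

Let $h$ be a bounded real function. Multiplying~\eqref{eq:factor} by $h$ on the left, and moving $hT^t$ to the right, gives
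\begin{equation}\label{eq:weighted}
\det(1-h\K)=\det\big(1-B\,\overline{ThT^*}\big).
\end{equation}
If $h=\sum_{r=1}^R h_r\ind_{(t_r,\infty)}$ with all $t_r\geq0$, and with the $t_r$ integers in the lattice case, then
\begin{equation}\label{eq:extra}
(ThT^*)(u,v)=B(u,v)\sum_{r=1}^Rh_re^{-t_r(u+\bar v)}.
\end{equation}

Let the edge be balanced and fix $z_1,\ldots,z_R\in[0,1]$. Put $\ell_r=\lceil b\theta+\sigma_rL-\frac12\rceil$, and take $\ell=\ell_1$, $t_r=\ell_r-\ell_1$ and $h_r=z_1\cdots z_{r-1}(1-z_r)$. The sum defining $h$ telescopes, so that $1-h(k-\ell)=\prod_{r:\,k>\ell_r}z_r$. By~\eqref{eq:genfun}, the lattice version of~\eqref{eq:weighted} is then $\E\prod_rz_r^{N_\theta(\sigma_r)}$.

The sum in~\eqref{eq:extra} has modulus at most $1$. On each diagonal block it tends to $\sum_rh_re^{-(\sigma_r-\sigma_1)(\zeta+\bar\omega)}$. The dominated convergence leading to~\eqref{eq:HS} thus applies to $ThT^*$ as well as to $B_\ell$. Each of the $n$ limiting blocks is the Airy version of~\eqref{eq:extra}, with $s=\sigma_1$ and $t_r=\sigma_r-\sigma_1$. Using~\eqref{eq:weighted} again, we get
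\[
\E\prod_{r=1}^Rz_r^{N_\theta(\sigma_r)}\longrightarrow\det\Big(1-\sum_{r=1}^Rh_r\ind_{(\sigma_r,\infty)}\A_{2m+1}\Big)^n_{L^2([\sigma_1,\infty))}=\E\prod_{r=1}^Rz_r^{N(\sigma_r)}.
\]
The $N(\sigma_r)$ have finite mean, so convergence of these probability generating functions proves~\eqref{eq:process}.\hfill$\square$

\section{Asymptotics at an arbitrary edge}\label{sec:general}

\subsection{Closing the contour}

If the $L_j$ differ, the limit~\eqref{eq:product} still holds, but $\Gamma$ is no longer a valid path for~\eqref{eq:cauchy}. We show that the missing pieces are negligible, so that under~\eqref{eq:regime} we still have
\begin{equation}\label{eq:generallimit}
\P_{\theta\gamma}(k_{\max}<\ell)\longrightarrow\prod_{j=1}^nF_{2m_j+1}(s_j).
\end{equation}

Let $\Gamma'$ consist of the horizontal segments joining the top of each $\Gamma_j$ to the bottom of $\Gamma_{j+1}$, where $\Gamma_{n+1}:=\Gamma_1+2\pi i$. Applying~\eqref{eq:cauchy} along $\Gamma\cup\Gamma'$ splits the matrix $(J_{\ell+x+y})_{x,y\in\{\frac12,\frac32,\ldots\}}$ as $H+H'$. Here $H=T^tT$ comes from $\Gamma$ as in Section~\ref{sec:identity}, and $H'$ comes from $\Gamma'$. Thus
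\[
\P_{\theta\gamma}(k_{\max}<\ell)=\det\big(1-(H+H')(H+H')^*\big),\qquad\det(1-HH^*)=\det(1-B_\ell\overline{B_\ell})_{L^2(\Gamma)}.
\]
By~\eqref{eq:nuhat} and~\eqref{eq:weight}, the norm $\|H\|_2\leq\|T\|_2^2\leq\frac12\sum_j\|p_{j,\ell}\|^2_{L^2(\Lambda)}$ stays bounded. It is therefore enough to show that $\|H'\|_2\to0$.

A point of $\Gamma'$ has the form $u=t+i\beta_j$, with $t$ between two of the numbers $L_1^{-1},\ldots,L_n^{-1}$. Hence $t\to0$ uniformly, and $t\geq c\theta^{-1/3}$. Choose $\epsilon>0$ with $D(\beta_j)<b-2\epsilon$ for every $j$. For large $\theta$ we have $\Re G'\leq b-2\epsilon$ between $i\beta_j$ and $u$, and $\ell\geq(b-\epsilon)\theta$ by~\eqref{eq:regime}. It follows that $|g_\ell(u)|^2\leq e^{-\epsilon\theta t}$. The rank one matrix $(e^{-(x+y)u})_{x,y}$ has Hilbert--Schmidt norm $\hat\nu(2t)\leq1/(2t)$. Integrating along $\Gamma'$ gives
\[
\|H'\|_2\leq C\theta^{1/3}e^{-c\theta^{2/3}}\longrightarrow0,
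\]
and~\eqref{eq:generallimit} follows from~\eqref{eq:product}.

\subsection{Uniformity and an example}\label{sec:uniform}

All the limits above hold equally along any sequence of values of $\theta$ tending to infinity. By compactness, to prove~\eqref{eq:general} it suffices to show that the difference appearing there tends to $0$ along every such sequence of pairs $(\theta,\ell)$ for which each $(\ell-b\theta)/L_j$ has a limit $s_j\in[-\infty,\infty]$.

If no $s_j$ is $-\infty$, this follows from~\eqref{eq:generallimit}, because $F_{2m+1}$ is continuous on $(-\infty,\infty]$ by~\eqref{eq:airydet} and dominated convergence.

Otherwise, let $j_0$ be an index for which $L_{j_0}=\min_jL_j$ for all large $\theta$. Then $s_{j_0}=-\infty$, so the product in~\eqref{eq:general} tends to $0$. For any $s\in\R$, we eventually have $\ell\leq\ell':=\lfloor b\theta+sL_{j_0}\rfloor$. Each ratio $L_{j_0}/L_j$ has a limit in $[0,1]$, so~\eqref{eq:generallimit} applies to $\ell'$ and gives
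\[
\limsup\P_{\theta\gamma}(k_{\max}<\ell)\leq\lim\P_{\theta\gamma}(k_{\max}<\ell')\leq F_{2m_{j_0}+1}(s).
\]
Letting $s\to-\infty$ shows that the probability also tends to $0$. This proves~\eqref{eq:general}.\hfill$\square$

\paragraph*{An edge with cuts of different orders} For $\gamma=(3,3,-1,0,0,\ldots)$ we have
\[
D(\phi)=12-24(1-\cos\phi)\sin^2\phi.
\]
The maximisers are $0$, with $(m_1,d_1)=(2,12)$, and $\pi$, with $(m_2,d_2)=(1,48)$. Since $L_2/L_1\to\infty$, it follows from~\eqref{eq:general} that
\begin{equation}
\lim_{\theta\to\infty}\P_{\theta\gamma}\bigg(\frac{k_{\max}-12\theta}{(48\theta)^{1/3}}<s\bigg)=\begin{cases}F_3(s),&s>0,\\0,&s<0.\end{cases}
\end{equation}
The limit is the law of the positive part of a Tracy--Widom variable. It has an atom at the origin, so it is not a power of any $F_{2m+1}$. This edge lies outside the two-cut case treated in~\cite{Wal23}, as its arcs are not exchanged by reflection.

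\section{Conclusion and perspectives}

The powers of $F_{2m+1}$ found at balanced edges come from the direct sum~\eqref{eq:HS}. The Cauchy factor couples two momenta at leading order only when they are close to the same maximiser of $D$. The phases which make the position space kernel oscillate cancel within each diagonal block, and the other blocks vanish in the limit.

We have treated only the right edge, for fixed $\gamma$, and we have not estimated the rate of convergence. The off-diagonal blocks in~\eqref{eq:blocks} retain their phases, and they would be the natural starting point for a study of oscillating corrections to~\eqref{eq:main}. It would also be interesting to adapt the argument to the interfaces inside the bulk where the Fermi sea splits.

\end{document}
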